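# Information-Theoretic Limits of Length Generalization in Bayesian Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian meta-learner sees $N$ tasks with $m$ samples each, and then faces a task with $n\ge m$ samples. We ask when it predicts as well as a learner that knows the true prior. For unlimited $N$, we prove that the two predictive laws of the entire test task are within total variation distance $O\big(n(I+1)/m^2\big)$, where $I$ is the mutual information between the task parameter and the $n$ samples. This holds for every prior, every hyperprior, and every classification model with a fixed number of labels and a common input distribution. Tasks of length $m$ therefore determine Bayes-optimal behavior up to length about $m^2/I$.

We then count the tasks required. For finite or analytic models of dimension $d$, under a likelihood-ratio moment condition, it suffices that $m\gtrsim\sqrt{dn}$ and $\log N\gtrsim dn/m$, up to additive complexity terms in the second condition. A converse shows that both thresholds are optimal up to constants.

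## 1 Introduction

**Epistemic uncertainty in Bayesian learning.** Xu and Raginsky [2] measure epistemic uncertainty by the minimum excess risk (MER). Under the log-loss, it is the information about the model parameter $W$ that the next label still carries.

**Bayesian meta-learning.** In a hierarchical model, an unknown hyperparameter $U$ selects the prior of $W$. Jose, Park and Simeone [1] introduced the corresponding minimum excess meta-risk (MEMR) and proved
$$\mathrm{MEMR}_{\log}\le \frac{I(U;\mathbf Z_{1:N})}{Nm}+\frac{I(W;Z^m|U)}{m}. \tag{1}$$
Here the $N$ meta-training tasks $\mathbf Z_{1:N}$ and the meta-test task all supply $m$ samples.

Bound (1) does not say whether the meta-learner ever catches up with a learner that knows $U$. Even infinitely many tasks reveal only the law of $m$ samples, and this generally does not identify the prior. The question matters most when the test task is longer than the training tasks, since (1) then remains at the level attainable with $m$ samples.

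**Contributions.**

1. We show that the task-level information in (1) also controls the uncertainty about $U$ that survives unlimited meta-training. This uncertainty is negligible on $n$ samples once $m^2\gg n\,(I(W;Z^n|U)+1)$ (Theorem 4.2). No smoothness, parametric form or identifiability is assumed.
2. We find the exchange rate between tasks and samples per task. The logarithm of the required number of tasks grows linearly in $n/m$ (Theorem 4.3).
3. We prove that the thresholds $m\asymp\sqrt{dn}$ and $\log N\asymp dn/m$ cannot be improved in general (Theorem 4.4).

All proofs are in the appendices.

## 2 Related Work

**Information-theoretic analysis of meta-learning.** Decompositions into hyperparameter-level and task-level information appear in [1, 3, 4, 5]. They do not address extrapolation beyond the length of the training tasks. The length generalization studied in [6] concerns the number of one-observation tasks in an empirical Bayes problem, which is a different parameter.

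**Learning a prior from grouped samples.** The closest results concern tasks that are biased coins. Tian, Kong and Valiant [7] and Vinayak et al. [8] estimate the distribution of the biases at the Wasserstein rate $\max\{1/m,1/\sqrt{m\log N}\}$, over a range of $m$. Equating this rate with $n^{-1/2}$ anticipates our thresholds for $d=1$. Extensions to several coins [7] and to finite alphabets [9] depend on the ambient or linear dimension.

Exact identification is possible from $2J-1$ samples per task for priors with $J$ atoms [10], and from VC-dimension many samples in noiseless classification [11]. Our bounds are stated in terms of information and metric dimension. They allow general input spaces, noisy labels and unidentifiable priors.

**Polynomial methods.** Several ingredients come from other areas. Local moment matching is developed in [12]. Localizing a signed measure by the acceptance probability of a test is used in [13]. The square-root law was suggested by the quantum query bound of [14], and Lemma B.4 is modeled on spectral-gap arguments from that field [15]. Binomial amplification of polynomials is standard [16].

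## 3 Problem Setting

Logarithms are natural, spaces are standard Borel, and $\mathrm{TV}(P,P')=\frac12\|P-P'\|_1$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 3.1 Conventional Bayesian Learning

A task $w\in\mathcal W$ generates i.i.d. samples $Z_i=(X_i,Y_i)\sim P_w$. A prior $\pi$ induces the law $P^t_\pi=\int P_w^{\otimes t}\,\pi(dw)$ of $Z^t=(Z_1,\dots,Z_t)$. The following assumption is in force throughout.

**Assumption 3.1.** The $P_w$ have jointly measurable densities $p_w\le1$ with respect to a measure $\nu$ of finite total mass $S$.

Necessarily $S\ge1$. If the tasks share an input distribution and $\mathcal Y$ is finite, the assumption holds with $S=|\mathcal Y|$.

We equip $\mathcal W$ with the Hellinger distance $h(w,a)=\|\sqrt{p_w}-\sqrt{p_a}\|_{L^2(\nu)}$.

**Definition 3.1.** The model has **dimension** at most $d\ge1$, at length $n$, if every ball of radius $\rho\ge n^{-1/2}$ in $\mathcal W$ is covered by $e^d$ balls of radius $\rho/2$.

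### 3.2 Bayesian Meta-Learning

Draw $U$ from a hyperprior. Given $U$, draw $W_1,\dots,W_N,W$ independently from a prior $\pi_U$. The meta-training set $\mathbf Z_{1:N}$ contains $m$ samples from each $W_i$, and $N=\infty$ is allowed. The meta-test task $W$ generates $Z^n$, where $n\ge m$.

Write $R_\ell(Y|V)$ for the Bayes risk of predicting $Y$ from $V$ under a loss $\ell$. After $t$ meta-test samples, the excess risks of the meta-learner and of the learner that knows the prior are
$$\mathrm{MEMR}_\ell(t)=R_\ell(Y_{t+1}|X_{t+1},Z^t,\mathbf Z_{1:N})-R_\ell(Y_{t+1}|X_{t+1},W),$$
$$\mathrm{MER}_\ell(t)=R_\ell(Y_{t+1}|X_{t+1},Z^t,U)-R_\ell(Y_{t+1}|X_{t+1},W).$$
The setting of [1] is $t=m$.

**Definition 3.2.** The **residual hyperparameter uncertainty** at length $n$ is measured by
$$\Delta=\mathbb E\,\mathrm{TV}\big(P_{Z^n|U},P_{Z^n|\mathbf Z_{1:N}}\big),\qquad \Gamma=I(U;Z^n|\mathbf Z_{1:N}).$$

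## 4 Information-Theoretic Analysis of Length Generalization

### 4.1 Analysis with Unlimited Tasks

The residual uncertainty controls the cost of not knowing the prior.

**Lemma 4.1.** For every loss with values in $[0,1]$ and every $t<n$,
$$0\le \mathrm{MEMR}_\ell(t)-\mathrm{MER}_\ell(t)\le\Delta.$$
For the log-loss,
$$\sum_{t=0}^{n-1}\big(\mathrm{MEMR}_{\log}(t)-\mathrm{MER}_{\log}(t)\big)\le\Gamma\le2\Delta\Big(1+n\log S+\log\frac1\Delta\Big).$$
The sum equals $\Gamma$ if the tasks share an input distribution.

Our first main result compares two exchangeable sequences that agree on their first $m$ coordinates.

**Theorem 4.2.** Let $m\le n$, and let $\pi,\pi'$ be any priors with $P^m_\pi=P^m_{\pi'}$.

(a) If $I_\pi(W;Z^n)$ is the mutual information under $W\sim\pi$, then
$$\mathrm{TV}(P^n_\pi,P^n_{\pi'})\le CS\,\frac{n\,\big(I_\pi(W;Z^n)+1\big)}{m^2}.$$

(b) If the model has dimension at most $d$ and $m^2\ge CSdn$, then
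$$\mathrm{TV}(P^n_\pi,P^n_{\pi'})\le C\exp\Big(-\frac{cm^2}{Sn}\Big).$$

Consequently, for $N=\infty$ and every hyperprior,
$$\Delta\le CS\,\frac{n\,\big(I(W;Z^n|U)+1\big)}{m^2}, \tag{2}$$
and under the conditions of (b), its bound also holds for $\Delta$.

Part (a) places no information constraint on $\pi'$. Any prior that fits the short tasks exactly must extrapolate correctly.

By (b) and Lemma 4.1, the meta-learner loses at most one nat in total over all $n$ predictions once $m^2\ge CSn(d+\log n)$.

**Where the square root comes from.** The law of $m$ samples fixes the prior expectation of every polynomial of degree $m$ in $p_w$. A test task localizes $W$ to a Hellinger ball of radius about $\sqrt{I/n}$. We construct a polynomial of degree about $I/\sqrt{I/n}=\sqrt{nI}$ that isolates such a ball with error $e^{-I}$. Inside the ball, the $n$-sample likelihood is close to a polynomial of degree $O(I)$.

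### 4.2 Dependence on the Number of Tasks

For finite $N$ we add a moment condition. It holds for bounded likelihood ratios, and for Gaussian regression with bounded regression functions.

**Assumption 4.1.** For all $w,a\in\mathcal W$, we have $\log\int p_w^3/p_a^2\,d\nu\le B\,h^2(w,a)$.

Fix $\varepsilon\in(0,1/2)$. The bound involves two further quantities.

- $M$ is the number of balls of radius $\varepsilon/\sqrt n$ needed to cover $\mathcal W$.
- The **rank** $r\le\infty$ is the least positive integer with the following property. For every $a\in\mathcal W$ and $j\le m$, the functions $(p_w/p_a-1)^{\otimes j}$, $w\in\mathcal W$, lie within distance $n^{-m}$ of a subspace of $L^2(P_a^{\otimes j})$ of dimension at most $r$.

**Theorem 4.3.** Let Assumption 4.1 hold, and let the dimension be at most $d$. Put
$$d_\varepsilon=d+\log\frac1\varepsilon,\qquad \kappa=\min\Big\{\log r,\ \frac nm\,d\,d_\varepsilon\Big\}.$$
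There is a constant $C$, depending only on $B$, such that $\Delta\le18\varepsilon$ for every hyperprior whenever
$$m^2\ge Cn\,d_\varepsilon\qquad\text{and}\qquad \log N\ge C\Big(\frac nm\,d_\varepsilon+\kappa+\log M\Big). \tag{3}$$
Under (3) there is also a single estimator of $P^n_\pi$ whose expected total variation error is at most $9\varepsilon$ for every prior $\pi$.

For finite models, $r$ and $M$ are at most $|\mathcal W|$. For analytic models, $\log r$ and $\log M$ grow only logarithmically with $n$ (Section 5). In both cases the cost of extrapolation is the term $d_\varepsilon n/m$. Without a rank bound, the cost is still linear in $n/m$, with an extra factor $d$.

### 4.3 Optimality

**Theorem 4.4.** Let $d\ge20$ be even and let $n\ge C\max\{m,d\}$. There is a finite model with binary labels and a common input distribution such that

- $S=2$ and $B\le C$;
- the dimension is at most $Cd$;
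- $\log|\mathcal W|\le d\log(n/\max\{m,d\})$.

For this model and a suitable hyperprior, $\Delta\ge1/3$ and $\Gamma\ge d/5$ whenever
$$m^2\le c\,dn\quad(\text{even with }N=\infty)\qquad\text{or}\qquad \log N\le c\,\frac{dn}{m}.$$

On this model, Theorem 4.3 with $\varepsilon=1/100$ gives $\Delta<1/5$ as soon as $m^2\ge Cdn$ and $\log N\ge Cdn/m$. The two theorems therefore match up to constants. Since $I(W;Z^n|U)\le d\log(n/d)$ here, the threshold in (2) is optimal up to a logarithm.

## 5 Examples

**Finitely many task types.** Suppose the true prior has $J$ atoms, at arbitrary and unknown locations. Then $I_\pi(W;Z^n)\le\log J$. By Theorem 4.2(a), $O(\sqrt{Sn\log(2J)})$ samples per task determine the law of $n$ samples to any fixed accuracy. Identifying the prior itself can require $2J-1$ samples per task [10].

**Analytic models.** Let $\mathcal W=[-1,1]^{d_0}$. Suppose $w\mapsto p_w/p_a\in L^2(P_a)$ extends holomorphically to a fixed complex neighborhood of $\mathcal W$, with a bound uniform in $a$. Truncating the Chebyshev expansion of the $j$-th tensor power at degree $O(m\log n)$ in each coordinate gives error at most $n^{-m}$. Hence
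$$\log r+\log M\le Cd_0\log(C'n/\varepsilon),$$
where $C'$ depends on the model. The second condition in (3) then follows from
$$\log N\ge C\Big(\frac nm\,d_\varepsilon+d_0\log\frac{C'n}{\varepsilon}\Big).$$

**Bayesian neural network regression.** Consider a bounded version of the example in [1]. Let $Y=f_W(X)+\mathcal N(0,\sigma^2)$, where the network has $d_0$ bounded weights, the inputs are bounded, and $|f_W|\le F$. Then $S=1+2F/(\sigma\sqrt{2\pi})$, and $B$ depends only on $F/\sigma$. Covering the weight space gives $d=O(d_0\log n)$.

For any prior on the weights, tasks of length $m$ therefore suffice up to length of order $m^2/(d_0\log m)$. At fixed accuracy, a sufficient value of $\log N$ is $O\big(\frac nm d_0\log n\big)$ for tanh activations and $O\big(\frac nm d_0^2\log^2n\big)$ for ReLU activations.

## 6 Conclusion

Bayesian meta-learning extrapolates to tasks that are quadratically longer than those it was trained on, with a horizon set by the task-level information. In the worst case, extending the length by a factor $\lambda$ costs $\exp(\Theta(d\lambda))$ tasks for finite models of dimension $d$ and size $e^{O(d\lambda)}$.

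Three questions remain open. We do not know whether the logarithmic gap between (2) and the converse can be closed, whether the extra factor $d$ is necessary for models of large rank, or whether Assumption 4.1 can be dropped. The converse is a worst-case statement, and particular models can be easier. We make no claim of computational efficiency.

## A Proof of Lemma 4.1

Given $U$, the test task is independent of $\mathbf Z_{1:N}$, which gives nonnegativity. For a loss in $[0,1]$, the Bayes risk is 1-Lipschitz in total variation as a function of the data law. Applying this to $P=P_{Z^n|U}$ and $\hat P=P_{Z^n|\mathbf Z_{1:N}}$ and averaging gives the upper bound $\Delta$.

Under the log-loss, the $t$-th difference is $I(U;Y_{t+1}|X_{t+1},Z^t,\mathbf Z_{1:N})$. The chain rule gives the comparison with $\Gamma$ and the equality case.

For the last bound, assume $\Delta>0$ and set $\tilde P=(1-\Delta)\hat P+\Delta(\nu/S)^{\otimes n}$. Then
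$$\Gamma\le\mathbb E\,\mathrm{KL}(P\|\tilde P),\qquad dP/d\tilde P\le S^n/\Delta,\qquad \mathbb E\,\mathrm{TV}(P,\tilde P)\le2\Delta.$$
Since $x\log x\le(x-1)(1+\log x)$ for $x\ge1$, we have $\mathrm{KL}(P\|\tilde P)\le(1+\log(S^n/\Delta))\,\mathrm{TV}(P,\tilde P)$. ∎

## B Proof of Theorem 4.2

Write $\mu=\pi-\pi'$. Sections B.1 and B.2 do not assume $P^m_\pi=P^m_{\pi'}$ and are used again in Appendix C.

We use the following classical result [17, 18]. Its proof uses coverings only at radii above $n^{-1/2}$.

**Le Cam–Birgé estimator.** If the dimension is at most $d$ and $s\le n$, there is an estimator $\hat w_s(Z^s)\in\mathcal W$ such that
$$P_w^{\otimes s}\big[h(\hat w_s,w)\ge\rho\big]\le e^{-cs\rho^2}\qquad\text{for all }w\text{ and all }\rho^2\ge Cd/s. \tag{4}$$

### B.1 Windows and local expansions

Fix an integer $k\ge1$ and numbers $A\ge1$, $\delta>0$ with
$$\delta^2\le\gamma k/n,\qquad \gamma:=10^{-5}A^{-2}. \tag{5}$$
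A **window** at $a\in\mathcal W$ is a function $b_a:\mathcal W\to[-1,1]$ such that
$$b_a(w)\ge1-2e^{-k}\ \text{ if }h(w,a)\le\delta,\qquad |b_a(w)|\le\Big(\frac{A\delta}{h(w,a)}\Big)^{4k}\ \text{ for all }w.$$
Put $g_a(w)=\min\{1,(A\delta/h(w,a))^{2k}\}$. The degree-$k$ expansion of $p_w^{\otimes n}$ around $p_a$ is
$$T_{a,w}(z^n)=\sum_{J\subseteq[n],\,|J|\le k}\ \prod_{i\in J}(p_w-p_a)(z_i)\prod_{i\notin J}p_a(z_i).$$

**Lemma B.1.** Every window satisfies $|b_a(w)|\,\|p_w^{\otimes n}-T_{a,w}\|_1\le e^{-k}g_a(w)$.

*Proof.* Write $x=p_w-p_a$ and $h=h(w,a)$, and assume $h>0$. For $\zeta\in\mathbb C$ with $|\zeta|=\rho$,
$$|p_a+\zeta x|\le p_a+x\operatorname{Re}\zeta+\min\Big\{\frac{\rho^2x^2}{2p_a},\,2\rho|x|\Big\}.$$
Use the first entry of the minimum where $p_w\le3p_a$, and the second elsewhere. The minimum is then at most $4\max(\rho,\rho^2)\,x^2/(p_w+p_a)$.

We have $\int x\,d\nu=0$ and $\int x^2/(p_w+p_a)\,d\nu\le2h^2$. With $y=8nh^2/k$, it follows that
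$$\|(p_a+\zeta x)^{\otimes n}\|_1\le\exp\big(ky\max(\rho,\rho^2)\big).$$
By Cauchy's formula, the coefficient of $\zeta^i$ has norm at most $\rho^{-i}$ times this bound. The coefficients with $i\le k$ sum to $T_{a,w}$.

If $y\le1/4$, take $\rho=y^{-1/2}\ge2$ and sum over $i>k$. The remainder has norm at most $(e\sqrt y)^k$. If $y>1/4$, take $\rho=1/(8y)$ and sum over $i\le k$, which gives $\|T_{a,w}\|_1\le2(10y)^k$. In both cases,
$$\|p_w^{\otimes n}-T_{a,w}\|_1\le\big(30\max(\sqrt y,y)\big)^k\le e^{-k}\max(u,u^2)^k,$$
where $u=h/(A\delta)$ and the last step uses (5). Multiply by $|b_a(w)|\le\min(1,u^{-4k})$. ∎

### B.2 Comparing two priors

Given a jointly measurable family of windows, define
$$\mathcal E_a=\Big\|\int b_a(w)\,T_{a,w}\,\mu(dw)\Big\|_1.$$

**Lemma B.2.** Let $\hat a\in\mathcal W\cup\{\emptyset\}$ be a randomized function of $Z^n$. Suppose that its conditional law given any $z^n$, restricted to $\mathcal W$, is at most a fixed measure $\Lambda$. With probability computed under $W\sim\pi$,
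$$\mathrm{TV}(P^n_\pi,P^n_{\pi'})\le2\Pr[\hat a=\emptyset\text{ or }h(W,\hat a)>\delta]+2e^{-k}\Big(1+\sup_w\int g_a(w)\Lambda(da)\Big)+\int\mathcal E_a\,\Lambda(da). \tag{6}$$
In particular, suppose the dimension is at most $d$ and $n\delta^2\ge Cd$. If $\mathcal N$ is a maximal $\delta/2$-separated subset of $\mathcal W$, then
$$\mathrm{TV}(P^n_\pi,P^n_{\pi'})\le Ce^{-cn\delta^2}+\sum_{a\in\mathcal N}\mathcal E_a. \tag{7}$$

*Proof.* Set $b_\emptyset=0$, and let $p^n_\pi$ be the density of $P^n_\pi$. Because $b_a\le1$, for every $a$ and every $z=z^n$,
$$\big(p^n_\pi(z)-p^n_{\pi'}(z)\big)_+\le\int(1-b_a(w))\,p_w^{\otimes n}(z)\,\pi(dw)+\Big|\int b_a(w)\,p_w^{\otimes n}(z)\,\mu(dw)\Big|.$$
Average over the law of $\hat a$ given $z$, and integrate over $z$.

The first term becomes $\mathbb E[1-b_{\hat a}(W)]$. This is at most twice the probability in (6), plus $2e^{-k}$. In the second term, bound the law of $\hat a$ by $\Lambda$, and use Lemma B.1 to replace $p_w^{\otimes n}$ by $T_{a,w}$. Since $|\mu|$ has mass at most 2, this proves (6).

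For (7), let $\hat a$ be the point of $\mathcal N$ nearest to $\hat w_n$, and let $\Lambda$ be counting measure on $\mathcal N$. By (4), the probability in (6) is at most $e^{-cn\delta^2}$. A ball of radius $2^j\delta$ contains at most $e^{d(j+3)}$ points of $\mathcal N$. Therefore
$$\sum_{a\in\mathcal N}g_a(w)\le\sum_{j\ge0}e^{d(j+5+\log_2A)}4^{-kj}\le e^{k/2},$$
because (5) gives $k\ge10^5A^2n\delta^2\ge CA^2d$. Finally, $k\ge n\delta^2$. ∎

### B.3 Windows of low degree

Call a function on $\mathcal W$ a **polynomial of degree at most $j$** if it is a finite linear combination of functions
$$w\mapsto\int\varphi(z_1,\dots,z_l)\prod_{i=1}^lp_w(z_i)^{j_i}\,d\nu^{\otimes l},\qquad \varphi\text{ bounded},\quad \sum_ij_i\le j.$$
Degrees add under multiplication.

**Lemma B.3.** If $P^m_\pi=P^m_{\pi'}$, then $\int f\,d\mu=0$ for every polynomial $f$ of degree at most $m$.

*Proof.* Take a refining sequence of finite partitions that generates the $\sigma$-field of the sample space. Replacing $p_w$ by its $\nu$-averages over the cells turns $f$ into an ordinary polynomial of degree at most $m$ in the cell probabilities. Each monomial is the $P_w^{\otimes m}$-probability of a rectangle, so its $\mu$-integral vanishes. Martingale convergence and bounded convergence complete the proof. ∎

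We need two univariate polynomials. The Fejér polynomial $F_q$, of degree $q-1$, is defined by
$$F_q(4\sin^2\theta)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^2=\frac1{q^2}\sum_{i,j=1}^q\cos\big(2(i-j)\theta\big).$$
For $x\in[0,4]$ it satisfies
$$\max\{0,1-q^2x/2\}\le F_q(x)\le\min\{1,4/(q^2x)\}. \tag{8}$$
The amplifier $\Phi(x)=\Pr[\mathrm{Bin}(64k,x)\ge2k]$ has degree at most $64k$. The Chernoff bound and the union bound give
$$\Phi(x)\ge1-e^{-2k}\ \text{ on }[1/8,1],\qquad 0\le\Phi(x)\le\min\{1,(100x)^{2k}\}\ \text{ on }[0,1]. \tag{9}$$

The Hellinger distance is not a polynomial in $p_w$. The next lemma gets around this by encoding it in the spectrum of an operator whose moments are polynomials.

**Lemma B.4.** Let $q\ge1$ be an integer and $\delta=\sqrt S/(5q)$. For every $a$, there is a polynomial $f_a:\mathcal W\to[0,1]$ of degree at most $q$ such that
$$f_a(w)\ge1/8\ \text{ if }h(w,a)\le\delta,\qquad f_a(w)\le100\,\delta^2/h^2(w,a)\ \text{ for all }w.$$

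*Proof.* Write $h=h(w,a)$ and $v=2\sqrt{p_wp_a/S}$. On $\mathbb R\oplus L^2(\nu)$, define the self-adjoint operator
$$L(\sigma,g)=\Big(\frac{2\sigma}S-\langle v,g\rangle,\ -\sigma v+(p_w+p_a)g\Big).$$
With $\alpha=\sigma/\sqrt S$, its quadratic form is
$$\int\Big[(\sqrt{p_w}\,g-\sqrt{p_a}\,\alpha)^2+(\sqrt{p_a}\,g-\sqrt{p_w}\,\alpha)^2\Big]d\nu. \tag{10}$$
Since $p_w,p_a\le1$ and $S\ge1$, we have $0\preceq L\preceq4$. Let $\varrho$ be the spectral measure of $L$ at $e_0=(1,0)$, and set
$$f_a(w)=\langle e_0,F_q(L)e_0\rangle=\int F_q\,d\varrho\in[0,1].$$

*Degree.* Expanding the block product expresses $\langle e_0,L^je_0\rangle$ as a sum of products of factors $2/S$ and
$$\langle v,(p_w+p_a)^iv\rangle=\frac4S\int p_wp_a(p_w+p_a)^i\,d\nu.$$
A factor of the second kind uses $i+2$ copies of $L$ and has degree at most $i+1$. Hence $f_a$ has degree at most $q$. It is also jointly measurable in $(a,w)$.

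*Upper bound.* Minimizing (10) pointwise over $g$ gives
$$\alpha^2\int\frac{(p_w-p_a)^2}{p_w+p_a}\,d\nu\ge\frac{\sigma^2h^2}S.$$
For $\tau>0$ and $y=(L+\tau)^{-1}e_0$, it follows that
$$\langle e_0,y\rangle=\langle y,(L+\tau)y\rangle\ge(h^2/S)\langle e_0,y\rangle^2.$$
Letting $\tau\downarrow0$ yields $\int x^{-1}\varrho(dx)\le S/h^2$. By (8), $f_a(w)\le4S/(q^2h^2)=100\delta^2/h^2$.

*Lower bound.* Let $h\le\delta$. The unit vector $u=(1/\sqrt2,\ \mathbf 1/\sqrt{2S})$ satisfies $\langle u,Lu\rangle=h^2/S$, by (10). Let $\Pi$ be the spectral projection of $L$ on $[0,q^{-2}]$. Then $\|u-\Pi u\|\le qh/\sqrt S\le1/5$, so
$$\|\Pi e_0\|\ge\langle e_0,\Pi u\rangle\ge1/\sqrt2-1/5>1/2.$$
Thus $\varrho([0,q^{-2}])\ge1/4$. On that interval $F_q\ge1/2$, by (8). ∎

### B.4 Completion of the proof

Take $A=100$ and, for a small constant $c_0$, set
$$k=\Big\lfloor\frac{c_0m^2}{Sn}\Big\rfloor,\qquad q=\Big\lceil\sqrt{\frac{Sn}{\gamma k}}\Big\rceil,\qquad\delta=\frac{\sqrt S}{5q}.$$
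We may assume $k\ge1$, since otherwise the bounds are trivial for large $C$. As $k\le n$, we have $\gamma k/100\le n\delta^2\le\gamma k$, so (5) holds.

By Lemma B.4 and (9), $b_a=\Phi\circ f_a$ is a window. For bounded $\varphi$, the function $w\mapsto b_a(w)\int\varphi\,T_{a,w}\,d\nu^{\otimes n}$ is a polynomial of degree at most
$$65kq\le130\sqrt{Snk/\gamma}\le m.$$
Lemma B.3 therefore gives $\mathcal E_a=0$ for every $a$. Part (b) now follows from (7).

For (a), write $I=I_\pi(W;Z^n)$. Draw $W'$ from the posterior given $Z^n$, conditionally independently of $W$. Let $\imath=\log\big(p_{W'}^{\otimes n}(Z^n)/p^n_\pi(Z^n)\big)$. Put $\hat a=W'$ if $\imath\le k/2$, and $\hat a=\emptyset$ otherwise. Then Lemma B.2 applies with $\Lambda=e^{k/2}\pi$.

The variable $\imath$ has mean $I$, and its negative part has mean at most 1. Hence $\Pr[\hat a=\emptyset]\le2(I+1)/k$.

Next, use the triangle inequality through the posterior predictive law, and the fact that squared Hellinger distance is at most KL divergence:
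$$\mathbb E\,h^2(W,W')\le4I_\pi(W;Z_{n+1}|Z^n)\le4I/n.$$
The last step holds because $I_\pi(W;Z_{t+1}|Z^t)$ is nonincreasing in $t$ [2]. Thus $\Pr[h(W,W')>\delta]\le CI/k$, and (6) gives
$$\mathrm{TV}(P^n_\pi,P^n_{\pi'})\le C(I+1)/k+4e^{-k/2}.$$
This proves (a).

Finally, let $N=\infty$, $\pi=\pi_U$ and $\pi'=\mathbb E[\pi_U|\mathbf Z_{1:\infty}]$. By the law of large numbers, $P^m_{\pi_U}$ is almost surely a function of $\mathbf Z_{1:\infty}$. Hence $P^m_\pi=P^m_{\pi'}$ almost surely. Averaging (a) and (b) gives the claims about $\Delta$. ∎

## C Proof of Theorem 4.3

Constants in this appendix may depend on $B$. Write $\lambda=n/m$. We first show that, when $m^2\ge Cnd_\varepsilon$, any two priors satisfy
$$\mathrm{TV}(P^n_\pi,P^n_{\pi'})\le\varepsilon+Me^{C(\lambda d_\varepsilon+\kappa)}\eta^{1/4},\qquad\eta:=\|P^m_\pi-P^m_{\pi'}\|_1. \tag{11}$$

Fix $a\in\mathcal W$, and write $h=h(w,a)$ and $\xi_w=p_w/p_a-1\in L^2(P_a)$. Assumption 4.1 and Cauchy–Schwarz give $1+\|\xi_w\|^2\le e^{Bh^2/2}$. Since $h^2\le2$, there is $B'\ge1$ with
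$$h^2\le\|\xi_w\|^2\le B'h^2.$$
Set $A=80\sqrt{B'}$, take $\gamma$ from (5), and define
$$q=\lceil K_1\lambda\rceil,\quad k=\lceil K_2d_\varepsilon\rceil,\quad\delta^2=\gamma k/n,\quad Q=64kq,\quad R=4B'q^2\delta^2.$$
We choose $K_1$, then $K_2$, then the constant in (3), each sufficiently large. Thus $n\delta^2\ge Cd$, $Q\le C\lambda d_\varepsilon$, and $Q/m$ is as small as needed. Also,
$$\gamma K_1Q/64\le mq^2\delta^2\le\gamma K_1Q/32. \tag{12}$$

**Step 1: a quadratic proxy for distance.** We construct an orthogonal projection $\Pi$ on $L^2(P_a)$ such that $D(w)=\|\Pi\xi_w\|^2$ has two properties.

- (i) $D(w)\ge h^2/16$ whenever $\delta\le h\le2q\delta$.
- (ii) For each $j\le Q$, there is an orthogonal projection $E_j$ on $L^2(P_a^{\otimes j})$, of rank at most $e^{C\kappa}$, such that $D_j(w):=\|E_j\xi_w^{\otimes j}\|^2$ is within $n^{-2m}$ of $D(w)^j$ for all $w$.

If $\kappa=\log r$, take $\Pi$ to be the identity. Property (ii) then follows from the definition of $r$.

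Otherwise, for each $i\ge0$ with $2^i\le2q$, choose a $(2^i\delta/16)$-net of the ball of radius $2^{i+1}\delta$ around $a$. Together these nets have at most $Qe^{5d}$ points. Let $\Pi$ project onto the span of the functions $\varphi_u=(p_u-p_a)/(p_u+p_a)$, where $u$ ranges over these points.

For $w$ as in (i), choose $u$ with $h(w,u)\le h/16$. Put $V^2=\int\varphi_u^2(p_u+p_a)\,d\nu$. Then $V\ge h(u,a)\ge15h/16$ and $\|\varphi_u\|\le V$. By Cauchy–Schwarz,
$$\langle\varphi_u,\xi_w\rangle=V^2+\int\varphi_u(p_w-p_u)\,d\nu\ge V^2-h(w,u)\big(2V+h(w,u)\big)\ge V^2/2.$$
Hence $\|\Pi\xi_w\|\ge V/2\ge h/4$, which is (i).

For (ii), let $E_j$ project onto the symmetric tensors of order $j$ over the range of $\Pi$. Then $D_j=D^j$, and the rank of $E_j$ is at most $\big(e(1+e^{5d})\big)^Q\le e^{C\kappa}$.

**Step 2: a window.** Define
$$\psi(w)=P_w^{\otimes\lfloor m/2\rfloor}\big[h(\hat w_{\lfloor m/2\rfloor},a)\le q\delta\big],\qquad\beta(x)=\Phi(F_q(4x))=\sum_{j\le Q}\beta_jx^j,$$
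and put $b_a(w)=\psi(w)\,\beta(D(w)/R)$. Since $|\beta|\le1$ on $[0,1]$, V. A. Markov's inequality bounds its coefficients by those of the shifted Chebyshev polynomial of degree $Q$. This gives $\sum_j|\beta_j|\le6^Q$.

By (4) and (12), for large $K_1$ and an absolute constant $c_1$,
$$\psi(w)\ge1-e^{-k}\ \text{ if }h\le\delta,\qquad\psi(w)\le e^{-c_1mh^2}\ \text{ if }h>2q\delta. \tag{13}$$
For $h\le2q\delta$ we have $D\le R$, so $b_a\in[0,1]$. We check the remaining window conditions in three ranges.

- If $h\le\delta$, then $4D/R\le q^{-2}$. Hence $b_a\ge1-2e^{-k}$, by (8), (9) and (13).
- If $\delta<h\le2q\delta$, then (i) and (8) give $F_q(4D/R)\le64B'\delta^2/h^2$. Hence $b_a\le(A\delta/h)^{4k}$, by (9).
- If $h>2q\delta$, put $v=h^2/(2q\delta)^2>1$. Then $|\beta(D/R)|\le(6v)^Q$. By (12) and (13), $\psi\le e^{-4Qv}$ for large $K_1$. Hence $|b_a|\le e^{-Qv}\le(4q^2v)^{-2k}=(\delta/h)^{4k}$.

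So $b_a$ is a window.

**Step 3: localized moments.** Let $s=\lfloor c_2m\rfloor$ with $c_2=\min\{1/2,c_1/B\}$. Define
$$G=\int(1+\xi_w)^{\otimes s}\psi(w)\,\mu(dw),\qquad\Xi_j=\int\xi_w^{\otimes j}\psi(w)\,\mu(dw).$$
Their norms are taken with respect to powers of $P_a$.

The function $\psi$ is the probability of an event involving at most $m-s$ further samples. Therefore $\|G\|_1\le\eta$.

Assumption 4.1 gives $\|(1+\xi_w)^{\otimes s}\|_3\le e^{sBh^2}$. After multiplication by $\psi(w)$, this is at most 1 for $h>2q\delta$, by (13), and at most $e^{CQ}$ otherwise, by (12). Hölder's inequality now gives
$$\|G\|_2\le\|G\|_1^{1/4}\|G\|_3^{3/4}\le e^{CQ}\eta^{1/4}.$$
Each $\xi_w$ has mean zero, so $\|G\|_2^2=\sum_j\binom sj\|\Xi_j\|_2^2$. For $j\le3Q\le s$ we have $\binom sj\ge(s/3Q)^j$, and (12) gives $3Q/s\le CR$. Hence
$$\|\Xi_j\|_2\le e^{CQ}\eta^{1/4}R^{j/2}\qquad(j\le3Q). \tag{14}$$

**Step 4: the bound on $\mathcal E_a$.** Let $j\le Q$ and $i\le k$. The tensor $\int D_j(w)\,\xi_w^{\otimes i}\psi(w)\,\mu(dw)$ is the contraction of $\Xi_{2j+i}$ with $E_j$. The Hilbert–Schmidt norm of $E_j$ is the square root of its rank. By (14), this tensor has norm at most $e^{C(Q+\kappa)}\eta^{1/4}R^{j+i/2}$.

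We have $T_{a,w}/p_a^{\otimes n}=\sum_{|J|\le k}\prod_{l\in J}\xi_w(z_l)$, and terms with different $J$ are orthogonal. Bounding the $L^1$ norm by the $L^2$ norm gives
$$\Big\|\int D_j(w)\,T_{a,w}\,\psi(w)\,\mu(dw)\Big\|_1\le e^{C(Q+\kappa)}\eta^{1/4}R^j\Big(\sum_{i\le k}\frac{(nR)^i}{i!}\Big)^{1/2}.$$
Since $nR\le q^2k$, the last sum is at most $q^{2k}e^k\le e^Q$.

Multiply by $|\beta_j|R^{-j}$ and sum over $j$. To account for the replacement of $D^j$ by $D_j$, use (ii) together with $R\ge1/n$ and $\|T_{a,w}\|_1\le(3n)^k$. The result is
$$\mathcal E_a\le e^{C(Q+\kappa)}\eta^{1/4}+2(6n)^Q(3n)^kn^{-2m}.$$

The net in (7) satisfies $|\mathcal N|\le\min\{M,(Cn)^d\}$. Because $d\le k\le Q$ and $Q/m$ is small, the second terms sum to at most $n^{-m}\le e^{-k}$ over $\mathcal N$. For large $K_2$, we have $Ce^{-c\gamma k}+e^{-k}\le\varepsilon$. Thus (7) gives (11).

**Step 5: estimation.** Moving $w$ by $\varepsilon/\sqrt n$ changes $P_w^{\otimes n}$ by at most $\varepsilon$ in total variation. Round each prior to a cover with $M$ points, and discretize its weights. This produces at most $(3/\varepsilon)^M$ mixtures $\bar P_i$ such that the convex sets
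$$\mathcal C_i=\{\pi:\mathrm{TV}(P^n_\pi,\bar P_i)\le2\varepsilon\}$$
cover all priors.

Call $i$ and $j$ *far* if $\mathrm{TV}(\bar P_i,\bar P_j)>6\varepsilon$. In that case, by (11), the $m$-sample laws arising from $\mathcal C_i$ and $\mathcal C_j$ are separated in $L^1$ by at least
$$\eta_0=\big(\varepsilon M^{-1}e^{-C(\lambda d_\varepsilon+\kappa)}\big)^4.$$
For two dominated convex sets of laws, the supremum over $[0,1]$-valued statistics of the worst-case gap in means equals their total variation separation (Kraft and Le Cam [19]). Choose a statistic with gap at least $\eta_0/4$ and average it over the $N$ tasks. By Hoeffding's inequality, this gives a test between $i$ and $j$ with both errors at most $e^{-N\eta_0^2/32}$.

Output any $\bar P_{\hat\imath}$ whose index wins its tests against all far indices. If there is none, output $\bar P_1$. Suppose $\pi\in\mathcal C_i$. By (3), index $i$ wins all its tests with probability at least
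$$1-(3/\varepsilon)^Me^{-N\eta_0^2/32}\ge1-\varepsilon.$$
On this event $\hat\imath$ is not far from $i$. Hence $\mathbb E\,\mathrm{TV}(P^n_\pi,\bar P_{\hat\imath})\le9\varepsilon$ for every $\pi$.

Finally, $P_{Z^n|\mathbf Z_{1:N}}$ is the posterior mean of $P^n_{\pi_U}$. By convexity, its expected distance from $\bar P_{\hat\imath}$ is also at most $9\varepsilon$. The triangle inequality gives $\Delta\le18\varepsilon$. ∎

## D Proof of Theorem 4.4

**The model.** Let $X$ be uniform on $[d]$, and let $Y\sim\mathrm{Ber}(w_j)$ given $X=j$. For a small constant $c_1$, set
$$\tau^2=400d/n,\qquad s=\big\lfloor c_1\min\{n/m,\sqrt{n/d}\}\big\rfloor.$$
Then $s\tau\le1/2$, and $s\ge40$ because $n\ge C\max\{m,d\}$.

Draw $J_1,\dots,J_d$ independently from $\mathrm{Bin}(s,1/2)$, and let the $j$-th coordinate of $W$ be $\frac12+\tau(J_j-s/2)$. Let $\bar\pi$ be the law of $W$ and let $\mathcal W\subset[1/4,3/4]^d$ be its support.

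Likelihood ratios are at most 3, and $h(w,w')\asymp\|w-w'\|_2/\sqrt d$. Also $|\mathcal W|=(s+1)^d$. This gives the listed properties of the model.

**The hyperprior.** By the Gilbert–Varshamov bound, there is a binary linear code of length $d$, dimension $d/2$ and minimum distance greater than $d/10$. Let $G\in\mathbb F_2^{(d/2)\times d}$ be a generator matrix. Put
$$b=(J_j\bmod2)_{j\le d},\qquad U=Gb.$$
Then $U$ is uniform on $\mathbb F_2^{d/2}$. Let $\pi_u$ be the conditional law of $W$ given $U=u$.

**A long task is informative about $U$.** Since $n\ge Cd$, input $j$ occurs at least $n/(2d)$ times in $Z^n$ with probability at least $0.995$. By Chebyshev's inequality, rounding its empirical label mean then recovers $J_j$ with conditional probability at least $0.995$. Fano's inequality gives $H(b_j|Z^n)\le0.06$. Therefore
$$I(U;Z^n)\ge\tfrac d2\log2-0.06\,d\ge d/4. \tag{15}$$

**Short tasks are not.** Let $\sigma_0$ be the law of one coordinate of $W$. Let $\sigma_1$ be the same measure multiplied by the sign $(-1)^{J_j}$. Fourier expansion on $\mathbb F_2^{d/2}$ gives
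$$\pi_u-\bar\pi=\sum_{x\ne0}\pm\bigotimes_{j=1}^d\sigma_{x_j},$$
where $x$ ranges over the codewords.

Condition on the $m$ inputs. Fewer than $d/20$ input values occur more than $20m/d$ times. Every nonzero codeword therefore has at least $d/20$ nonzero coordinates whose inputs occur at most $20m/d$ times. It follows that
$$\|P^m_{\pi_u}-P^m_{\bar\pi}\|_1\le2^{d/2}\theta^{d/20},\qquad\theta:=\max_{t\le20m/d}\Big\|\int\mathrm{Ber}(w)^{\otimes t}\sigma_1(dw)\Big\|_1\le1.$$
Since $P^m_{\pi_u}\le2^{d/2}P^m_{\bar\pi}$, bounding KL divergence by $\chi^2$ divergence gives
$$I(U;Z^m)\le2^d\theta^{d/20}. \tag{16}$$

Integration against $\sigma_1$ is $\pm2^{-s}$ times an $s$-th finite difference with step $\tau$. In particular, $\theta=0$ if $s>20m/d$. In general, orthogonality of products of scores gives, for $w\in[1/4,3/4]$,
$$\|\partial_w^s\mathrm{Ber}(w)^{\otimes t}\|_1\le s!\binom ts^{1/2}\big(w(1-w)\big)^{-s/2}\le(16st/3)^{s/2}.$$
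The finite difference is $\tau^s$ times an average of this derivative. Hence $\theta\le(Csm/n)^{s/2}\le e^{-s}$, provided $c_1$ is small.

Let $c_2$ be a sufficiently small constant, and consider two cases.

- If $m^2\le c_2dn$, then $s\ge\frac{c_1}2\sqrt{n/d}>20m/d$. Thus $\theta=0$, and $I(U;\mathbf Z_{1:N})=0$ for every $N\le\infty$.
- If $m^2>c_2dn$, then $s\ge c_3n/m$ for a constant $c_3$. By (16) and conditional independence of the tasks, $I(U;\mathbf Z_{1:N})\le Ne^{-sd/40}$. This is at most 1 when $\log N\le c_3dn/(40m)$.

Under either hypothesis of the theorem, (15) therefore gives
$$\Gamma\ge I(U;Z^n)-I(U;\mathbf Z_{1:N})\ge d/4-1\ge d/5.$$

Finally, $\Delta$ is the total variation distance between the law of $(U,Z^n,\mathbf Z_{1:N})$ and the version in which $U$ and $Z^n$ are conditionally independent given $\mathbf Z_{1:N}$. The two laws have the same $(Z^n,\mathbf Z_{1:N})$-marginal. A maximal coupling given these variables, together with Fano's inequality, yields
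$$\Gamma\le\Delta\cdot\tfrac d2\log2+\log2.$$
For $d\ge20$ this implies $\Delta\ge1/3$. ∎
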